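# On the Gap Between Spectral Invariant and Subgraph GNNs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhao and Maron (2024) showed that EPWL, the color refinement test for spectral invariant Graph Neural Networks (GNNs), is strictly weaker than the subgraph test PSWL. Their theorem covers the adjacency matrix, the Laplacian and the normalized Laplacian. Its upper bound rests on the theory of equitable matrix maps, and its strictness on examples whose verification is left to a computer. We derive both halves from one elementary lemma. For strictness, we attach a single leaf to the $4\times4$ rook's graph and to the Shrikhande graph. Two matrix identities then show that EPWL fails on this pair for all three matrices at once. The proof uses only the spectral theorem and polynomial interpolation, and every step can be checked by hand.

## 1. Introduction

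Many GNNs take the eigenspaces of a graph matrix as input. An eigenspace has no preferred basis, so it is natural to represent it by its orthogonal projection. Zhang, Zhao and Maron (2024) modeled message passing over these projections by a test called EPWL. Their main theorem (Theorem 4.3 there) places EPWL strictly below PSWL, a test for Subgraph GNNs, and hence strictly below 3-WL.

The theorem makes two claims: PSWL distinguishes every pair of graphs that EPWL does, and the converse fails. Existing proofs treat the two claims with different tools. The second is the harder one, since it requires control of every entry of every projection, for three matrices, through all rounds of refinement.

**Current work.** Both claims require showing that EPWL *fails* on some pair of graphs, so we use one criterion for both. It asks for a suitably regular coloring of vertex pairs that determines all products of the adjacency matrix $A$ and the degree matrix $D$. For the upper bound, the stable PSWL coloring meets the criterion. For strictness, we give two 17-vertex graphs on which

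$$A^2\equiv 4I\qquad\text{and}\qquad D\equiv 6I,$$

modulo matrices that depend only on a partition of the vertices into four types. Every product of $A$ and $D$ then collapses to a multiple of $I$ or $A$, and the criterion applies again. No eigenvalue is computed, and the three matrices need no separate arguments.

## 2. Related Work

### 2.1. Upper bounds for spectral invariants

**Equitable matrices.** Fürer (2010) bounded projection invariants by 3-WL. Rattan and Seppelt (2023) introduced equitable matrix maps and showed that 1-WL with one marked vertex determines the entries of their projections. Zhang, Zhao and Maron (2024) invoke this result, and then use the diagonal term of PSWL to simulate EPWL. We use the diagonal term in the same way. We replace equitable matrix maps by an induction on products of $A$ and $D$.

**Walk counts.** The closest earlier work is that of Arvind et al. (2024). For the adjacency matrix, they show that spectral refinement is equivalent to refinement by walk counts, and note that 1-WL with a marked vertex determines those counts. They recover the spectrum from closed walks and then solve a Vandermonde system for the projections. Our upper bound streamlines this idea. We interpolate once, on the disjoint union of the two graphs, and equality of the spectra follows by taking traces. This device is standard. It appears, for example, in Lu and Li (2026), who study the algebra generated by $A$ and $D$ following McKay (1977).

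### 2.2. Separating examples

**Fürer graphs and homomorphism counts.** Zhang, Zhao and Maron (2024) obtain strictness from Fürer graphs and appeal to a computer check. Gai et al. (2025) characterize adjacency EPWL by homomorphism counts from parallel trees, using tree decompositions and pebble games. This gives many separations, and much more information than is needed here.

**Strongly regular graphs.** Verbitsky and Zhukovskii (2023) defeat walk counts by joining two colored Shrikhande graphs with a gadget that simulates the colors. Arvind et al. (2024) extend this construction to separate adjacency-based spectral invariants from Weisfeiler–Leman tests. The idea of marking vertices in strongly regular graphs comes from these two papers, and we claim no novelty for the existence of a gap in the adjacency case. In our version each graph is one strongly regular graph and one leaf. The analysis consists of the two congruences above, which also cover both Laplacians.

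## 3. Preliminaries

As in the original theorem, graphs are finite, simple and undirected, and have no isolated vertices. Multisets are written $\{\!\{\cdots\}\!\}$, and $N(v)$ is the neighborhood of $v$. The atomic type $\mathsf{atp}(u,v)$ says whether $u$ and $v$ are equal, adjacent, or neither.

**Graph matrices and projections.** Put $L=D-A$ and $\hat L=D^{-1/2}LD^{-1/2}$. For $M\in\{A,L,\hat L\}$, let $P_\lambda$ be the orthogonal projection onto $\ker(M-\lambda I)$. For vertices $u,v$ of a graph $G$, set

$$\mathcal P(u,v)=\{\!\{(\lambda,P_\lambda(u,v)):\lambda\text{ a distinct eigenvalue of }M_G\}\!\}.$$

**EPWL.** Starting from a constant coloring $\chi^{(0)}$, the test computes

$$\chi^{(l+1)}(u)=\mathsf{hash}\Big(\chi^{(l)}(u),\ \{\!\{(\chi^{(l)}(v),\mathcal P(u,v)):v\in V_G\}\!\}\Big).\tag{1}$$

Its output in round $l$ is $\{\!\{\chi^{(l)}(u):u\in V_G\}\!\}$.

**PSWL and SWL.** PSWL (Zhang et al., 2023) starts from $\sigma^{(0)}(u,v)=I(u,v)$ and computes

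$$\sigma^{(l+1)}(u,v)=\mathsf{hash}\Big(\sigma^{(l)}(u,v),\ \sigma^{(l)}(v,v),\ \{\!\{(\sigma^{(l)}(u,w),\mathsf{atp}(v,w)):w\in V_G\}\!\}\Big).\tag{2}$$

Its output in round $l$ is $\{\!\{\,\{\!\{\sigma^{(l)}(u,v):v\in V_G\}\!\}:u\in V_G\}\!\}$. Omitting the argument $\sigma^{(l)}(v,v)$ gives the test SWL.

The function $\mathsf{hash}$ is injective and is the same for all graphs. A test *distinguishes* two graphs if their outputs differ in some round.

## 4. Expressive Power of EPWL

We prove the theorem of Zhang, Zhao and Maron in the following explicit form.

**Theorem 4.1.** *Let $M\in\{A,L,\hat L\}$.*

*(a) Any two graphs distinguished by EPWL are distinguished by PSWL.*

*(b) Attach one leaf to the $4\times4$ rook's graph and one leaf to the Shrikhande graph. The resulting graphs are distinguished by PSWL, and also by SWL, but not by EPWL.*

The complete proof is in Appendix A. Lemma A.2 shows that EPWL fails on any two graphs that admit a certain coloring of vertex pairs, called a *witness*. In part (a), the witness is the stable PSWL coloring. In part (b), it records the atomic type of a pair and the distances of its two vertices from the leaf. The subgraph tests succeed in part (b) because they count the triangles among the neighbors of the unique vertex of degree 7.

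**Remark 4.2.** The proof uses only that $M$ is symmetric and lies in the algebra generated by $I$, $A$ and $D$ on the disjoint union of the two graphs. Both parts therefore hold for other matrices, such as $D+A$. They also hold if EPWL receives the invariants $\mathcal P$ of several such matrices together.

**Remark 4.3.** Part (a) also holds with initial vertex labels $x$, that is, with $\chi^{(0)}(u)=x(u)$ and $\sigma^{(0)}(u,v)=(x(v),I(u,v))$. Only the base case of the induction in Lemma A.2 changes, and it holds because the PSWL color of $(u,u)$ determines $x(u)$.

Zhang et al. (2023) proved that 3-WL distinguishes every pair of graphs that PSWL distinguishes. This gives the usual consequence.

**Corollary 4.4.** *For each $M\in\{A,L,\hat L\}$, EPWL is strictly less expressive than 3-WL.*

## 5. Conclusion

EPWL is bounded by any sufficiently regular pair coloring that determines the products of $A$ and $D$. Applying this observation to two colorings gives the PSWL upper bound and its strictness.

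**Open questions.** We do not know the smallest order of a separating pair, and do not claim that it is 17. Also, since our argument treats $A$, $L$ and $\hat L$ alike, it does not compare the three versions of EPWL with each other.

## References

Arvind, V., Fuhlbrück, F., Köbler, J., and Verbitsky, O. On a hierarchy of spectral invariants for graphs. *STACS*, 2024. arXiv:2310.04391.

Fürer, M. On the power of combinatorial and spectral invariants. *Linear Algebra and its Applications*, 432, 2010.

Gai, J., Du, Y., Zhang, B., Maron, H., and Wang, L. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025. arXiv:2503.00485.

Lu, Z. and Li, P. Adjacency-degree algebras and spectral determination of graphs. arXiv:2607.21494, 2026.

McKay, B. D. On the spectral characterisation of trees. *Ars Combinatoria*, 3, 1977.

Rattan, G. and Seppelt, T. Weisfeiler–Leman and graph spectra. *SODA*, 2023. arXiv:2103.02972.

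Shrikhande, S. S. The uniqueness of the $L_2$ association scheme. *Annals of Mathematical Statistics*, 30, 1959.

Verbitsky, O. and Zhukovskii, M. Canonization of a random graph by two matrix-vector multiplications. *ESA*, 2023. arXiv:2312.03686.

Zhang, B., Feng, G., Du, Y., He, D., and Wang, L. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. *ICML*, 2023.

Zhang, B., Zhao, L., and Maron, H. On the expressive power of spectral invariant graph neural networks. *ICML*, 2024. arXiv:2406.04336.

## A. Proofs

Section A.1 defines witnesses, and Section A.2 proves two lemmas. Sections A.3 and A.4 deduce the two parts of Theorem 4.1.

### A.1. Preliminary

Fix graphs $G$ and $H$ on disjoint vertex sets, and let $\Omega=V_G^2\cup V_H^2$. Write $V(u)$ for whichever of $V_G,V_H$ contains $u$. From now on, $I,A,D,M$ denote the matrices of the disjoint union. We view a block diagonal matrix $X=X_G\oplus X_H$ as a function on $\Omega$.

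A function $f$ *determines* a function $g$ if $f(a)=f(b)$ implies $g(a)=g(b)$. Here $a$ and $b$ may come from different graphs.

Let $\mathcal A$ be the linear span of all products of $A$ and $D$, including the empty product $I$. By interpolation, $D^{-1/2}$ is a polynomial in $D$. Hence the algebra $\mathcal A$ contains $A$, $L$ and $\hat L$.

**Definition A.1.** Let $\psi$ be a coloring of $\Omega$, and put $c(u)=\psi(u,u)$. We call $\psi$ a *witness* if:

- **(W1)** $\{\!\{c(u):u\in V_G\}\!\}=\{\!\{c(u):u\in V_H\}\!\}$;
- **(W2)** $c(u)$ determines $\{\!\{(c(v),\psi(u,v)):v\in V(u)\}\!\}$;
- **(W3)** $\psi$ determines every matrix in $\mathcal A$.

If $\psi$ determines $X$, then $X(u,u)$ is a function of $c(u)$. Therefore

$$\psi\text{ satisfies (W1) and determines }X\quad\Longrightarrow\quad \operatorname{tr}X_G=\operatorname{tr}X_H.\tag{3}$$

### A.2. Basic results

**Lemma A.2.** *If a witness exists, then EPWL does not distinguish $G$ and $H$ for any symmetric $M\in\mathcal A$.*

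*Proof.* Let $\Lambda$ be the set of eigenvalues of $M=M_G\oplus M_H$. For $\lambda\in\Lambda$, the projection

$$P_\lambda=\prod_{\mu\in\Lambda\setminus\{\lambda\}}\frac{M-\mu I}{\lambda-\mu}$$

lies in $\mathcal A$, so $\psi$ determines it. Its two blocks are the projections onto $\ker(M_G-\lambda I)$ and $\ker(M_H-\lambda I)$. By (3) they have equal traces, so the two kernels have equal dimension. Thus $\Lambda$ is the set of eigenvalues of both $M_G$ and $M_H$, and $\psi$ determines $\mathcal P$.

The coloring $c$ determines the constant coloring $\chi^{(0)}$. If it determines $\chi^{(l)}$, then by (W2) it determines both arguments of the hash in (1), and hence $\chi^{(l+1)}$. So $c$ determines every $\chi^{(l)}$, and by (W1) the outputs agree in every round. ∎

Now run PSWL or SWL on both graphs. Each round refines the partition of the finite set $\Omega$, so $\sigma^{(l)}$ and $\sigma^{(l+1)}$ induce the same partition for some $l$. Call $\sigma=\sigma^{(l)}$ the *stable coloring*. It determines the initial coloring $I$ and every argument of the hash in its update rule.

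For an integer $d$, let $E_d$ be the diagonal 0/1 matrix marking the vertices that have a neighbor of degree $d$.

**Lemma A.3.** *The stable coloring $\sigma$ of PSWL or SWL determines every product of the matrices $A$, $D$ and $E_d$. If the test does not distinguish $G$ and $H$, then $\sigma$ satisfies (W1).*

*Proof.* By stability, $\sigma(u,v)$ determines $\{\!\{\sigma(u,w):w\in N(v)\}\!\}$, and hence its size $\deg v$. In the same way each member $\sigma(u,w)$ determines $\deg w$, so $\sigma(u,v)$ determines $E_d(v,v)$. Consequently, if $\sigma$ determines $X$, it also determines

$$(XA)(u,v)=\sum_{w\in N(v)}X(u,w),\qquad (XD)(u,v)=X(u,v)\deg v,\qquad (XE_d)(u,v)=X(u,v)E_d(v,v).$$

The first claim follows by induction from $X=I$.

Equal outputs give equal multisets of colors on $V_G^2$ and $V_H^2$. Since $\sigma$ determines $I$, discarding the off-diagonal colors gives (W1). ∎

### A.3. Proof of Theorem 4.1(a)

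Suppose that PSWL does not distinguish $G$ and $H$. By Lemma A.3, its stable coloring $\sigma$ satisfies (W1) and (W3). By stability in (2), $\sigma(u,u)$ determines $\{\!\{\sigma(u,v):v\in V(u)\}\!\}$, and each $\sigma(u,v)$ determines $\sigma(v,v)$. This gives (W2). So $\sigma$ is a witness, and Lemma A.2 applies. ∎

### A.4. Counterexample: proof of Theorem 4.1(b)

**The graphs.** Both base graphs have vertex set $\mathbb Z_4^2$. In the *rook's graph*, two vertices are adjacent if they agree in exactly one coordinate. In the *Shrikhande graph* (Shrikhande, 1959), they are adjacent if their difference is one of

$$s_0,\dots,s_5=(1,0),\ (1,1),\ (0,1),\ (-1,0),\ (-1,-1),\ (0,-1).$$

We need the following classical properties, which we verify for completeness.

**Fact A.4.** *Both graphs are 6-regular, and in both, any two distinct vertices have exactly two common neighbors. The neighbors of $(0,0)$ induce two disjoint triangles in the rook's graph and a 6-cycle in the Shrikhande graph.*

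*Proof.* In the rook's graph, two vertices in one row or column share its other two vertices. Any other two vertices share the remaining corners of their rectangle. The two triangles lie in the row and the column of $(0,0)$.

In the Shrikhande graph, the common neighbors of $y$ and $y+x$ correspond to the ordered pairs $(i,j)$ with $s_i+s_j=x$. With indices modulo 6, the sum is zero when $j-i=3$. The other cases give each of the following values twice.

| $j-i$ | values of $s_i+s_j$ |
|---|---|
| $0$ | $(2,0),\ (2,2),\ (0,2)$ |
| $\pm1$ | $\pm(2,1),\ \pm(1,2),\ \pm(-1,1)$ |
| $\pm2$ | $s_0,\dots,s_5$, since $s_{k-1}+s_{k+1}=s_k$ |

These are the 15 nonzero elements of $\mathbb Z_4^2$. The last row also shows that the common neighbors of $(0,0)$ and $s_k$ are $s_{k-1}$ and $s_{k+1}$, which gives the 6-cycle. ∎

Obtain $G$ from the rook's graph, and $H$ from the Shrikhande graph, by attaching a leaf to $r=(0,0)$.

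**PSWL and SWL distinguish $G$ and $H$.** In each graph, $r$ is the only vertex of degree 7, so $E_7$ marks $N(r)$. The trace of each block of $(AE_7)^3$ is therefore six times the number of triangles inside $N(r)$. This trace is 12 for $G$ and 0 for $H$. If either test failed to distinguish the graphs, Lemma A.3 and (3) would make the two traces equal.

**EPWL does not distinguish $G$ and $H$.** Let the *type* $t(v)\in\{0,1,2,3\}$ be the distance from $v$ to the leaf of its graph. We show that

$$\psi(u,v)=\big(t(u),\,t(v),\,\mathsf{atp}(u,v)\big)$$

is a witness. Its diagonal $c$ carries the same information as $t$.

By Fact A.4, each graph has $n_j$ vertices of type $j$, and each vertex of type $i$ has $Q_{ij}$ neighbors of type $j$, where

$$(n_0,n_1,n_2,n_3)=(1,1,6,9),\qquad Q=\begin{pmatrix}0&1&0&0\\1&0&6&0\\0&1&2&3\\0&0&2&4\end{pmatrix}.$$

This gives (W1). It also gives (W2): among the vertices of type $j$ in its graph, a vertex of type $i$ is equal to $\delta_{ij}$, adjacent to $Q_{ij}$, and neither equal nor adjacent to the remaining $n_j-\delta_{ij}-Q_{ij}$.

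For (W3), let $\mathcal B$ be the space of block diagonal matrices of the form $B(u,v)=b(t(u),t(v))$ on $\Omega$, with the same table $b$ for both graphs. For such a matrix,

$$(BA)(u,v)=\sum_j b(t(u),j)\,Q_{t(v),j},\qquad (BD)(u,v)=b(t(u),t(v))\sum_j Q_{t(v),j}.$$

So $\mathcal B$ is closed under multiplication by $A$ and $D$ on the right and, by transposition, on the left.

The entries of $A^2$ count common neighbors, and types 0 and 1 each consist of one vertex per graph. Fact A.4 therefore shows that $D-6I$ and $A^2-4I$ belong to $\mathcal B$, with respective tables

$$\begin{pmatrix}-5&0&0&0\\0&1&0&0\\0&0&0&0\\0&0&0&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-3&0&1&0\\0&3&2&2\\1&2&2&2\\0&2&2&2\end{pmatrix}.$$

In any product of $A$ and $D$, replacing a factor $D$ by $6I$, or a factor $A^2$ by $4I$, thus changes the product by an element of $\mathcal B$. Hence every matrix in $\mathcal A$ has the form

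$$\alpha I+\beta A+B\qquad(\alpha,\beta\in\mathbb R,\ B\in\mathcal B),$$

and is determined by $\psi$. This proves (W3). By Lemma A.2, EPWL does not distinguish $G$ and $H$ for any $M\in\{A,L,\hat L\}$. ∎
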